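\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bd}{\mathbf d}
\newcommand{\imag}{\mathbf i}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{On eigenvalue repulsion in high-dimensional wavelet eigenanalysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study wavelet random matrices when both the dimension and the number $r$ of scaling laws may be proportional to the number $N$ of wavelet coefficients. For Gaussian, weakly correlated coefficients and $q\le(1-\delta)N$, we show that eigenvalue repulsion acts on the $q$-th largest eigenvalue as a deterministic frequency filter, given by a convex variational problem. The relative error is small whenever only $o(N)$ population eigenvalues are comparable to the $q$-th one. For nondegenerate fractional linear processes, sample size $n$ and $N=O(n^\kappa)$, $0<\kappa<1$, all these eigenvalues are asymptotically equivalent to their Gaussian counterparts if the innovations have tails $o(x^{-2-2\kappa})$. This condition cannot be weakened. Consequently, for well-conditioned coordinates, exponents separated from that of the noise and $r\le(1-\delta)N$, two-octave wavelet eigenvalue regression is uniformly consistent if and only if $r=o(N)$. Using equally many coefficients at both octaves restores consistency over the whole range.
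\end{abstract}

\section{Introduction}

Let $Y$ be a $p$-variate stochastic process observed at $n$ time points, and let $D(a,k)\in\bbR^p$ be its wavelet coefficient at the dyadic scale $a$ and shift $k$. The \emph{wavelet random matrix} built from $N\asymp n/a$ coefficients is
\begin{equation}\label{e:W}
W=W(a,N)=\frac1N\sum_{k=1}^N D(a,k)D(a,k)^* .
\end{equation}
Suppose $Y$ is an unknown linear mixture of $r$ fractional processes, with scaling exponents $h_1\ge\dots\ge h_r$, plus noise. Then the $q$-th largest eigenvalue $\lambda_q(W)$ grows like $a^{2h_q+1}$. \emph{Wavelet eigenanalysis} (Abry and Didier (2018)) estimates $h_q$ from the slope of $\log\lambda_q(W)$ across neighboring scales.

Abry, Boniece, Didier and Wendt (2021, 2023) justified the method in the three-way limit where $n$, $a$ and $p$ diverge with $p=O(N)$, and $r$ is fixed. When $r$ is large, sample eigenvalues repel each other. Coarser scales have fewer coefficients, so the repulsion changes with the scale and distorts the slopes. Understanding this effect is open problem $(iii)$ in Section 6 of their 2021 paper. Open problem $(i)$ there concerns the impact of heavy tails. In this paper, we address both problems with $r$ allowed to be proportional to $N$.

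Our first result identifies the repulsion effect. Let $f$ be the spectral density of $\{D(a,k)\}_k$, and let $\av{\cdot}$ be the average over frequencies, so that $\E W=\av f$. For Gaussian, weakly correlated coefficients and $q\le(1-\delta)N$, we show that
\begin{equation}\label{e:intro}
\lambda_q(W)\approx\lambda_q\big(\av{f\,m_q}\big),\qquad
m_q=\operatorname*{argmin}_{m>0}\Big\{\log\det\av{f_q\,m}+N\av{m-1-\log m}\Big\}.
\end{equation}
Here $m$ is a scalar function of the frequency, and $f_q$ is the compression of $f$ to the $q$ leading eigenvectors of $\E W$. The relative error is controlled by the number of population eigenvalues comparable to $\lambda_q(\E W)$, divided by $N$ (Theorem \ref{t:law}). No spectral gap and no bound on the condition number are required. In a fractal system, the scaling limit spreads the spectrum over a diverging number of orders of magnitude. For this reason, \eqref{e:intro} can be asymptotically exact even when $r\asymp N$.

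Our second result concerns non-Gaussian fractional linear processes with $N=O(n^\kappa)$. If the innovations have tails $o(x^{-2-2\kappa})$, then every eigenvalue of rank at most $(1-\delta)N$ is asymptotically equivalent to its Gaussian counterpart. If this tail condition fails, so does the conclusion, already for white noise with $p=N\asymp n^\kappa$ (Theorem \ref{t:univ}). The critical exponent runs from $2$ to the value $4$ known for sample covariance matrices (Silverstein (1989)).

Our third result draws the statistical consequences, for well-conditioned coordinates and exponents separated from that of the noise (Theorem \ref{t:stat}). Unless the exponents accumulate, the two-octave regression estimator of $h_q$ has an explicit negative bias of exact order $q/N$. Whether or not they accumulate, it is uniformly consistent if and only if $r=o(N)$. Lucas et al.\ (2023) proposed equalizing the number of coefficients across scales, and studied this in fixed dimension. We prove that this device gives uniform consistency for all $r\le(1-\delta)N$.

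The closest earlier results with $r\to\infty$ are those of Abry, Didier, Orejola and Wendt (2024, 2025). They treat noiseless mixtures of $r=o(\sqrt N)$ independent fractional Brownian motions and describe $\log\lambda_q(W)/\log a$, a normalization that removes the constant factors on which slopes depend. For independent observations, the relative eigenvalue bounds of Barzilai and Shamir (2024) have errors of order $\sqrt{p/N}$, which do not vanish here.

The proofs draw on several known ideas. The equation for $m_q$ is a zero-ridge form of the equations for deterministic equivalents (Rashidi Far et al.\ (2006), Hachem et al.\ (2007), Wagner et al.\ (2012)). Those equivalents describe traces and bilinear forms of a resolvent. We show that, for a spread-out spectrum, the approximation holds in operator norm and hence locates individual eigenvalues. The universality theorems of Brailovskaya and van Handel (2024) (see also Tropp (2026)) compare spectra in Hausdorff distance. That distance ignores ranks, whereas here it is the rank that links an eigenvalue to an exponent. We therefore combine their resolvent powers and trace inequalities with a smooth substitute for the $q$-th eigenvalue (Proposition \ref{p:lind}).

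Section \ref{s:frame} contains the assumptions, Section \ref{s:main} the main results, and Section \ref{s:ex} examples. The main results are proved in Section \ref{s:proofs}. Section \ref{s:concl} lists what remains open. Auxiliary statements are in the appendix.

\section{Framework}\label{s:frame}

\subsection{Notation}
Eigenvalues are in \emph{decreasing} order, $\lambda_1\ge\lambda_2\ge\cdots$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $^*$ for the adjoint, and $\le$ for the positive semidefinite order. For a function on $[-\pi,\pi]$, $\av g=\frac1{2\pi}\int_{-\pi}^\pi g(\omega)d\omega$. We fix $K\ge1$ and $\delta,\kappa\in(0,1)$. Constants $c,C>0$ depend only on these numbers, the wavelet and the innovation law. For matrices, $O(\cdot)$ refers to the operator norm.

\subsection{Measurements}
Let $U(t)=\sum_{\ell\in\bbZ}A_\ell\,\xi(t-\ell)\in\bbR^\nu$. The entries of the vectors $\xi(t)\in\bbR^\nu$ are independent copies of a fixed variable $\xi$ with mean zero and variance one. With $\Delta$ the difference operator, the measurements are
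\begin{equation}\label{e:model}
Y(t)=PX(t)+P_ZZ(t),\qquad X_i=\Delta^{-d_i}U_i\ \ (i\le r),\qquad Z=(U_{r+1},\dots,U_\nu)^*,
\end{equation}
where $d_i=h_i+1/2$. The definition of $X_i$ means $\Delta^{N_\psi}X_i=\Delta^{N_\psi-d_i}U_i$, where $N_\psi$ is the number of vanishing moments of the wavelet. The components of $X$ may be correlated with each other and with $Z$. All dimensions, exponents and (deterministic) matrices may depend on $n$. We take $M=(P,P_Z)$ to have rank $p$; otherwise, we replace $\bbR^p$ by the range of $M$.

\subsection{Wavelet random matrices and assumptions}
The coefficients $D(k)=D(a,k)$ come from a compactly supported orthonormal wavelet $\psi$, as specified in Appendix \ref{s:MRA}. When they are stationary, put
$$
\Gamma(u)=\E D(k+u)D(k)^*,\qquad \Sigma=\Gamma(0)=\E W,\qquad f(\omega)=\sum_{u\in\bbZ}\Gamma(u)e^{-\imag u\omega}.
$$

\noindent{\sc Assumption (A1)}: $\{D(k)\}$ is centered and weakly stationary, $\Sigma$ is invertible, $p\le KN$, and
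$$
\sum_{u}(1+|u|)^{1/2}\|\Sigma^{-1/2}\Gamma(u)\Sigma^{-1/2}\|\le K,\qquad f(\omega)\ge K^{-1}\Sigma .
$$

\noindent{\sc Assumption (A2)}: $Y$ is given by \eqref{e:model}, with $N_\psi-1\ge d_1\ge\dots\ge d_r\ge0$ and
$$
\sum_\ell(1+|\ell|)^{1/2}\|A_\ell\|\le K,\qquad
f_U(x):=\Big(\sum_\ell A_\ell e^{-\imag\ell x}\Big)\Big(\sum_\ell A_\ell e^{-\imag\ell x}\Big)^*\ge K^{-1}I .
$$

\noindent{\sc Assumption (A3)}: as $n\to\infty$, we have $N\to\infty$, $n/K\le aN\le Kn$, $\nu\le KN$ and $N\le Kn^\kappa$.

\medskip
\noindent{\sc Assumption (A4)}: $x^{2+2\kappa}\,\bbP(|\xi|>x)\to0$ as $x\to\infty$.

\medskip
\noindent{\sc Assumption (A5)}: $K^{-2}I\le P^*P\le K^2I$, $\|P_Z\|\le K$, $d_r\ge\delta$ and $r\le(1-\delta)N$.

\medskip
Assumption (A1) expresses the decorrelation property of wavelets. It presupposes no factor structure and is invariant under invertible linear maps of the data. By Lemma \ref{l:model}, it follows from (A2) and (A3), with a larger $K$. Assumption (A3) is the three-way limit, and it forces $a\to\infty$. Assumption (A5) is needed only to relate eigenvalues to exponents.

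\section{Main results}\label{s:main}

\subsection{The repulsion law for wavelet eigenvalues}
Let $q\le q_*:=\min\{p,\lfloor(1-\delta)N\rfloor\}$. Let $f_q(\omega)$ be the $q\times q$ compression of $f(\omega)$ to $q$ leading orthonormal eigenvectors of $\Sigma$, with ties broken arbitrarily. The \emph{repulsion filter} $m_q=m_{q,N}$ is the unique positive continuous solution of
\begin{equation}\label{e:filter}
\frac1{m(\omega)}=1+\frac1N\tr\big[\av{f_q\,m}^{-1}f_q(\omega)\big].
\end{equation}
By Lemma \ref{l:fix}, it exists, solves the variational problem in \eqref{e:intro}, and has mean $1-q/N$. Define the \emph{crowding} of the $q$-th population eigenvalue by
\begin{equation}\label{e:rho}
\rho_q=\frac1N\sum_{i=1}^p\frac{\lambda_i(\Sigma)\lambda_q(\Sigma)}{(\lambda_i(\Sigma)+\lambda_q(\Sigma))^2}\ \ge\ \frac1{4N}.
\end{equation}

\begin{theorem}\label{t:law}
Suppose (A1) holds and $\{D(k)\}$ is Gaussian. There is $C=C(K,\delta)$ such that, with probability at least $1-CN^{-5}$,
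\begin{equation}\label{e:law}
\Big|\log\frac{\lambda_q(W)}{\lambda_q(\av{f\,m_q})}\Big|\le C\Big(\sqrt{\rho_q}+\sqrt{\frac{\log N}N}\Big),\qquad q=1,\dots,q_* .
\end{equation}
\end{theorem}

For the next statement, let $W^g$ be the wavelet random matrix obtained with standard Gaussian innovations, and let $\gamma_q$ be a median of $\lambda_q(W^g)$.

\begin{theorem}\label{t:univ}
$(i)$ Under (A2)--(A4),
\begin{equation}\label{e:univ}
\max_{q\le q_*}\big|\log\lambda_q(W)-\log\gamma_q\big|\stackrel{\bbP}\to0 .
\end{equation}
In particular, the left-hand side of \eqref{e:law} is at most $C\sqrt{\rho_q}+o_\bbP(1)$, uniformly in $q\le q_*$.

$(ii)$ Suppose (A4) fails. Let $Y(t)=\xi(t)$ be white noise, with $p=N\asymp n^\kappa$ and $aN\asymp n$. Then \eqref{e:univ} fails, already for $q=1$.
\end{theorem}

\begin{remark}
Part $(i)$ places no condition on $M$ or on the spacing of the exponents. It also covers crowded eigenvalues, including those of the noise, up to rank $q_*$.
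\end{remark}

\subsection{Consequences for statistical inference}
Suppose $N$ coefficients are available at scale $2a$, and $2N$ at scale $a$. The two-octave regression estimator and its \emph{balanced} version are
$$
\widehat h_q=\frac12\log_2\frac{\lambda_q(W(2a,N))}{\lambda_q(W(a,2N))}-\frac12,\qquad
\widetilde h_q=\frac12\log_2\frac{\lambda_q(W(2a,N))}{\lambda_q(W(a,N))}-\frac12 .
$$
We measure the accumulation of exponents by
$$
\varpi_n=\frac1N\max_{x\in\bbR}\#\{i\le r:\ x\le h_i\le x+1/\log a\}.
$$
This tends to zero if $r=o(N)$. It also does so if $r\asymp N$ and the empirical distribution of the exponents converges to a law without atoms.

\begin{theorem}\label{t:stat}
Suppose (A2)--(A5) hold.
\begin{itemize}
\item[$(i)$] $\max_{q\le r}|\widetilde h_q-h_q|\stackrel\bbP\to0$.
\item[$(ii)$] $\max_{q\le r}|\widehat h_q-h_q-b_q|\le C\sqrt{\varpi_n}+o_\bbP(1)$ where, with $f$ taken at scale $a$,
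$$
b_q=\frac12\log_2\frac{\lambda_q(\av{f\,m_{q,N}})}{\lambda_q(\av{f\,m_{q,2N}})},\qquad -C\frac qN\le b_q\le-c\frac qN .
$$
\item[$(iii)$] $\max_{q\le r}|\widehat h_q-h_q|\stackrel\bbP\to0$ if and only if $r/N\to0$.
\end{itemize}
\end{theorem}

Parts $(i)$ and $(iii)$ allow exponents of arbitrary multiplicity.

\section{Examples}\label{s:ex}

\begin{example}
If the coefficients are Gaussian and uncorrelated in time, then $m_q\equiv1-q/N$. For very widely separated population eigenvalues, this factor is classical: by Bartlett's decomposition, $N\lambda_q(W)/\lambda_q(\Sigma)$ is approximately $\chi^2_{N-q+1}$. The case $q=N$ shows that ranks near $N$ must be excluded. If instead $\Sigma=I$ and $p/N\to\varepsilon$, then $\rho_1\to\varepsilon/4$ and $\lambda_1(W)\to(1+\sqrt\varepsilon)^2$. So the order $\sqrt{\rho_q}$ in \eqref{e:law} cannot be improved. With this constant filter, the formula for $b_q$ gives $\frac12\log_2\frac23\approx-0.29$ at $q=N/2$, a large error for an exponent in $(0,1)$.
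\end{example}

\begin{example}
Independent fractional Brownian motions with Hurst exponents in a compact subset of $(0,1)$ satisfy (A2), in law, when $N_\psi\ge3$. Indeed, the spectral density of $U_i$ is then proportional to $|2\sin(x/2)|^{2h_i+1}\sum_l|x+2\pi l|^{-2h_i-1}$. This function is positive and has a H\"older continuous derivative, uniformly in $i$. The Fourier coefficients of its square root are therefore summable against $(1+|\ell|)^{1/2}$.
\end{example}

For uncorrelated latent components, repulsion reduces to a scalar factor that does not involve the coordinates or the noise. Let $s_h(\omega)$ be the multiple of $\sum_l|\widehat\psi(\omega+2\pi l)|^2|\omega+2\pi l|^{-2h-1}$ with $\av{s_h}=1$. Define $m_q^\circ$ and $\theta_q$ by
\begin{equation}\label{e:theta}
\frac1{m^\circ_q}=1+\frac1N\sum_{i\le q}\frac{s_{h_i}}{\av{s_{h_i}m_q^\circ}},\qquad \theta_q=\av{s_{h_q}m_q^\circ}.
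\end{equation}

\begin{proposition}\label{p:scalar}
Suppose (A2)--(A5) hold, $U_1,\dots,U_r$ are mutually uncorrelated at all lags, and $\varpi_n\to0$. Then
$$
\max_{q\le r}\Big|\frac{\lambda_q(W)}{\theta_q\,\lambda_q(\E W)}-1\Big|\stackrel\bbP\to0 .
$$
\end{proposition}

The proof is in Appendix \ref{s:scalar}.

\section{Proofs of the main results}\label{s:proofs}

We work in an eigenbasis of $\Sigma$ and use the whitened quantities
$$
G=N^{-1/2}\Sigma^{-1/2}\big(D(1),\dots,D(N)\big),\qquad F(\omega)=\Sigma^{-1/2}f(\omega)\Sigma^{-1/2}.
$$
Thus $W=\Sigma^{1/2}GG^*\Sigma^{1/2}$ and $K^{-1}I\le F\le KI$. The covariance matrix of the entries of $G$ is block Toeplitz with symbol $F/N$, so its spectrum lies in $[1/(KN),K/N]$.

\subsection{Proving Theorem \ref{t:law}}

The plan is to approximate the resolvent of $W$ at $-\lambda_q(\Sigma)$ in operator norm. Step (a) normalizes it. Steps (b) and (c) compute its mean. Step (d) shows that its fluctuations are carried by about $N\rho_q$ directions.

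\medskip
\noindent{\sc Proof of Theorem \ref{t:law}}: We may assume $N$ is large. Fix $q\le q_*$ and rescale the data so that $\lambda_q(\Sigma)=1$.

\medskip
\noindent\textbf{(a) Normalization.} For $j=1,2$, let $\mathcal G_j$ be the set of $G$ such that $\|G\|\le jC_0$ and the first $q_*$ rows of $G$ have smallest singular value at least $c_0/j$. By Lemma \ref{l:net}, the constants can be chosen so that $\bbP(G\notin\mathcal G_1)\le3e^{-N}$. On $\mathcal G_2$, we have $W\le C\Sigma$, and the leading $q\times q$ block of $W$ is at least $cI$. Together with Lemma \ref{l:fix}, $(i)$, this gives
\begin{equation}\label{e:order}
\lambda_q(W)\asymp\lambda_q(\Sigma)\asymp\lambda_q(\av{fm_q}).
\end{equation}
So we may assume that $\rho_q$ is below a small constant. Put
$$
V=\big(\Sigma(I+\Sigma)^{-1}\big)^{1/2},\quad H=VG,\quad Q=(HH^*+I-V^2)^{-1},\quad R=I-H^*QH .
$$
Then $0\le R\le I$ and
\begin{equation}\label{e:res}
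(I+W)^{-1}=(I-V^2)^{1/2}Q(I-V^2)^{1/2}.
\end{equation}
Split $x\in\bbR^p$ as $(x_1,x_2)$ after the $q$-th coordinate. Note that $V_{ii}^2\ge1/2$ for $i\le q$, and $V_{ii}^2\le1/2$ otherwise. Hence, on $\mathcal G_2$, $\|H^*x\|\ge c\|x_1\|-C\|x_2\|$ and $x^*(I-V^2)x\ge\|x_2\|^2/2$. It follows that $\|Q\|\le C$ on $\mathcal G_2$. In the original units, this implies
\begin{equation}\label{e:lower}
\Sigma\le C\big(W+\lambda_q(\Sigma)I\big).
\end{equation}

Let $\chi(G)\in[0,1]$ be $C$-Lipschitz in operator norm, equal to $1$ on $\mathcal G_1$ and to $0$ outside $\mathcal G_2$. By the resolvent identity, $\chi Q$ and $\chi R$ are bounded, $C$-Lipschitz functions of $G$. By Gaussian concentration, any real $C$-Lipschitz function of $G$ is sub-Gaussian about its mean, with variance proxy $C/N$. Write $\bar Q=\E\chi Q$ and $\bar R=\E\chi R$.

\medskip
\noindent\textbf{(b) Equations for the means.} Let $\Gamma_V(u)=V\Sigma^{-1/2}\Gamma(u)\Sigma^{-1/2}V$, and let $J_u$ be the $N\times N$ matrix $(\mathbf 1_{\{k-l=u\}})_{k,l}$. For an independent copy $H'$ of $H$, and with $\E'$ the expectation over $H'$,
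$$
\mathcal S(R):=\E'H'RH'^*=\frac1N\sum_u\tr(J_uR)\Gamma_V(u),\qquad
\widetilde{\mathcal S}(Q):=\E'H'^*QH'=\frac1N\sum_u\tr(Q\Gamma_V(u))J_u .
$$
Also, for a real $N\times p$ matrix $B$,
\begin{equation}\label{e:cross}
\|\E'H'BH'\|=\Big\|\frac1N\sum_u\Gamma_V(u)B^*J_u\Big\|\le\frac{K\|B\|}N .
\end{equation}
Gaussian integration by parts gives $\E[H\,\Xi(H)]=\E[H'\partial\Xi(H)]$, where $\partial$ is the derivative in the direction $H'$. The same holds with $H^*$ and $H'^*$ as left factors. We have
$$
\partial(H^*Q)=RH'^*Q-H^*QH'H^*Q,\qquad \partial(QH)=QH'R-QHH'^*QH .
$$
The second terms contribute $O(1/N)$ by \eqref{e:cross}. Terms containing $\partial\chi$ are exponentially small. Therefore
$$
\E\chi HH^*Q=\E\chi\,\mathcal S(R)Q+O(1/N),\qquad \E\chi H^*QH=\E\chi\,\widetilde{\mathcal S}(Q)R+O(1/N).
$$
The standard deviations of $N^{-1}\tr(J_u\chi R)$ and $N^{-1}\tr(\chi Q\Gamma_V(u))$ are at most $CN^{-1/2}$ and $CN^{-1/2}\|\Gamma_V(u)\|$, respectively. Since $\sum_u\|\Gamma_V(u)\|\le K$, the expectations on the right factorize up to $O(N^{-1/2})$. By the definitions of $Q$ and $R$,
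\begin{equation}\label{e:dyson}
\big(I-V^2+\mathcal S(\bar R)\big)\bar Q=I+O(N^{-1/2}),\qquad
\big(I+\widetilde{\mathcal S}(\bar Q)\big)\bar R=I+O(N^{-1/2}).
\end{equation}

\medskip
\noindent\textbf{(c) Identifying the filter.} Let $e_\omega=N^{-1/2}(e^{-\imag k\omega})_{k\le N}$, and define the even functions
$$
\mu(\omega)=e_\omega^*\bar Re_\omega\in[0,1],\qquad g(\omega)=N^{-1}\tr(\bar QVF(\omega)V)\in[0,C].
$$
Then $\mathcal S(\bar R)=V\av{F\mu}V$. Since $\|e_\omega^*J_u-e^{\imag u\omega}e_\omega^*\|\le\sqrt{|u|/N}$, (A1) yields $e_\omega^*\widetilde{\mathcal S}(\bar Q)=g(\omega)e_\omega^*+O(N^{-1/2})$. The second relation in \eqref{e:dyson} now gives
\begin{equation}\label{e:mu}
(1+g)\mu=1+O(N^{-1/2})
\end{equation}
uniformly in $\omega$. In particular, $\mu\ge c$. The first relation then gives
\begin{equation}\label{e:Qbar}
\bar Q=(I-V^2+V\av{F\mu}V)^{-1}+O(N^{-1/2}).
\end{equation}

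For $0\le V\le I$, we have $I-V^2+V\av{F\mu}V\ge cI$. Hence the map
\begin{equation}\label{e:lip}
V\mapsto N^{-1}\tr\big[(I-V^2+V\av{F\mu}V)^{-1}VF(\omega)V\big]
\end{equation}
is Lipschitz in Frobenius norm, with constant $C\sqrt p/N\le CN^{-1/2}$. Let $E_q$ be the projection onto the first $q$ coordinates, and let $w=V^2(I-V^2)$, so that $\tr w=N\rho_q$. Entry by entry, $(V-E_q)^2\le2w$. Replacing $V$ by $E_q$ in \eqref{e:lip}, we obtain
$$
g(\omega)=N^{-1}\tr\big[\av{f_q\mu}^{-1}f_q(\omega)\big]+O(\sqrt{\rho_q}).
$$
Here we used that this trace is unchanged when $f_q$ is replaced by the congruent leading block of $F$. By \eqref{e:mu} and Lemma \ref{l:fix}, $(ii)$, $\mu/m_q=1+O(\sqrt{\rho_q})$. Inserting this in \eqref{e:Qbar},
\begin{equation}\label{e:mean}
(I-V^2)^{1/2}\bar Q(I-V^2)^{1/2}=(I+\av{fm_q})^{-1}+O(\sqrt{\rho_q}).
\end{equation}

\medskip
\noindent\textbf{(d) Fluctuations.} With $B=GG^*-I$, we have $Q^{-1}=I+VBV$. Hence $Q=I-V\Theta V$, where $\Theta=B-BVQVB$. The function $\chi\Theta$ is bounded and $C$-Lipschitz. Put $\Theta_0=\chi\Theta-\E\chi\Theta$. On $\mathcal G_1$,
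\begin{equation}\label{e:fluct}
(I-V^2)^{1/2}(Q-\bar Q)(I-V^2)^{1/2}=-w^{1/2}\Theta_0w^{1/2}+O(e^{-N}).
\end{equation}
Partition the coordinates into the sets $\{i:2^{-j-1}<w_{ii}\le2^{-j}\}$, $j\ge0$, of sizes $n_j$. At most $p$ of these are nonempty. Apply Gaussian concentration to the bilinear forms of $\Theta_0$ over $1/4$-nets. With probability at least $1-N^{-6}$, every block $(j,l)$ of $\Theta_0$ has squared norm at most $C(n_j+n_l+\log N)/N$. On this event,
$$
\|w^{1/2}\Theta_0w^{1/2}\|^2\le\frac CN\sum_{j,l}2^{-j-l}(n_j+n_l+\log N)\le C\Big(\rho_q+\frac{\log N}N\Big).
$$
By \eqref{e:res}, \eqref{e:mean} and \eqref{e:fluct}, $\|(I+W)^{-1}-(I+\av{fm_q})^{-1}\|$ is bounded by the right-hand side of \eqref{e:law}. Weyl's inequality and \eqref{e:order} give \eqref{e:law} for this $q$. A union bound over $q\le N$ completes the proof. $\Box$

\subsection{Proving Theorem \ref{t:univ}}

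We truncate the innovations and show that the discarded part is negligible. We then express the event $\lambda_q(W)>x$ through a matrix that is affine in the innovations, and apply the following proposition. Its proof is in Section \ref{s:lind}.

\begin{proposition}\label{p:lind}
Let $\mathcal L=B_0+\sum_\alpha\xi_\alpha B_\alpha$ be a finite or $L^2$-convergent series of real symmetric $L\times L$ matrices, $L\ge2$. Suppose the $\xi_\alpha$ are independent, with mean zero, variance one and $|\xi_\alpha|\le T$. Let $\mathcal L^g$ be the same series with standard Gaussian coefficients. Put
$$
\varrho=T\sup_\alpha\|B_\alpha\|,\qquad \sigma^2=\Big\|\sum_\alpha B_\alpha^2\Big\|,\qquad \sigma_*^2=\sup_{\|x\|=1}\sum_\alpha(x^*B_\alpha x)^2 ,
$$
where $B_0$ is not included. Let $\eta>0$, $k=\lceil20\log L\rceil$ and $\beta=(2k+1)/\eta$. Suppose $\beta\varrho$, $\beta^3\varrho\sigma^2$ and $\beta\sigma_*$ are at most $1$. Then for each $q\le L$ there is a number $\mu_q$ such that
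$$
\bbP(|\lambda_q(\mathcal L)-\mu_q|>2\eta)+\bbP(|\lambda_q(\mathcal L^g)-\mu_q|>2\eta)\le CL^{-40},
$$
with $C$ universal.
\end{proposition}

\noindent{\sc Proof of Theorem \ref{t:univ}}: We first prove $(i)$. By Lemma \ref{l:model}, $G=G(\xi)$ is a matrix of norm at most $C$ times the $\nu\times N$ matrix with columns
\begin{equation}\label{e:cols}
N^{-1/2}\sum_{\ell}\sum_s\Phi(s)A_\ell\,\xi(ak-s-\ell),\qquad \|\Phi(s)\|\le Ca^{-1/2}(1+|s|/a)^{-2}.
\end{equation}
In particular, the matrix multiplying any one scalar innovation has Frobenius norm at most $Cn^{-1/2}$.

\medskip
\noindent\textbf{(a) Truncation.} Put $T=\sqrt n\,N^{-1/8}$ and $\tau^2=\E\xi^2\mathbf 1_{\{|\xi|>T\}}$. By (A3), (A4) and $\kappa<1$,
\begin{equation}\label{e:tails}
\tau^2\le CN^{-3/4},\qquad \E\xi^2\mathbf 1_{\{\xi^2>n\}}=o(1/N),\qquad \E\xi^4\mathbf 1_{\{\xi^2\le n\}}=o(n/N).
\end{equation}
Write $\xi=\sigma_T\xi'+\xi''$, where $\xi''$ is $\xi\mathbf 1_{\{|\xi|>T\}}$ minus its mean and $\xi'$ has variance one. Then $1-2\tau^2\le\sigma_T^2\le1$, and $|\xi'|\le4T$ for large $n$. We claim that
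\begin{equation}\label{e:trunc}
\|G(\xi)-G(\xi')\|\stackrel\bbP\to0 .
\end{equation}
Since $\E\|G(\xi')\|_F^2=p$, we have $(1-\sigma_T)\|G(\xi')\|=O_\bbP(N^{-1/4})$. So it suffices to show that $\E\|G(\xi'')\|\to0$.

Split the sum in \eqref{e:cols} according to $\ell$ and $u=\lfloor s/a\rfloor$. For fixed $(u,\ell)$, different columns use disjoint sets of innovations. The piece $(u,\ell)$ equals the summable weight $C(1+|u|)^{-2}\|A_\ell\|$ times a matrix with independent columns
$$
y_k=\sum_{\alpha=1}^{\nu a}\xi''_{k,\alpha}v_\alpha,\qquad \|v_\alpha\|^2\le\frac1{aN},\qquad \sum_\alpha v_\alpha v_\alpha^*\le\frac1NI .
$$
We show that the expected norm of the Gram matrix $(y_k^*y_l)$ tends to zero, uniformly in $(u,\ell)$.

Its off-diagonal part has expected squared Frobenius norm at most $\nu\tau^4\to0$. On the diagonal, the terms with $\alpha\ne\alpha'$ in $\|y_k\|^2$ have a centered sum of variance at most $2\nu\tau^4/N^2$. Their maximum over $k$ thus vanishes in $L^2$. The remaining terms are bounded by
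$$
C\tau^2+\frac Cn\sum_\alpha\xi_{k,\alpha}^2\mathbf 1_{\{\xi^2_{k,\alpha}>n\}}+\frac Cn\sum_\alpha\xi_{k,\alpha}^2\mathbf 1_{\{T^2<\xi^2_{k,\alpha}\le n\}} .
$$
By \eqref{e:tails}, the means of the second term add up, over $k$, to $o(1)$. The third term has mean at most $C\tau^2$, and its variances add up to at most $C(N/n)\E\xi^4\mathbf 1_{\{\xi^2\le n\}}=o(1)$. So the expected maximum over $k$ vanishes, which proves \eqref{e:trunc}.

\medskip
\noindent\textbf{(b) Linearization.} For $x>0$, let
$$
\mathcal L(x)=\begin{pmatrix}-x\Sigma^{-1}&G\\G^*&-I\end{pmatrix}.
$$
By taking a Schur complement and applying Sylvester's law of inertia, for $t>-1$,
\begin{equation}\label{e:inertia}
\lambda_q(\mathcal L(x))>t\iff\lambda_q\big((1+t)^{-1}W-t\Sigma\big)>x .
\end{equation}
Let $\mathcal L'$ and $\mathcal L^g$ be the versions built from $\xi'$ and from Gaussian innovations. Fix a small $s>0$ and put $\eta=s/8$. For $\mathcal L'(x)$ we have $L=p+N$, $\varrho\le CN^{-1/8}$, $\sigma^2\le C$ and $\sigma_*^2\le C/N$, while $\beta=O(\log N)$. So Proposition \ref{p:lind} applies for large $n$, whatever $x$ and $q$ are.

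By \eqref{e:order}, $\gamma_q\asymp\lambda_q(\Sigma)$. Put $x_\pm=(1\pm C_1s)\gamma_q$, with $C_1$ large. With probability at least $1/3$, the Gaussian matrix $G$ lies in $\mathcal G_1$ and $\lambda_q(W^g)\le\gamma_q$. On that event, \eqref{e:lower} gives $\lambda_q((1-s)^{-1}W^g+s\Sigma)\le x_+$, and hence $\lambda_q(\mathcal L^g(x_+))\le-s$. In the same way, $\lambda_q(\mathcal L^g(x_-))>s$ with probability at least $1/3$.

Proposition \ref{p:lind} and a union bound now show that, with probability tending to one,
$$
\lambda_q(\mathcal L'(x_+))\le-s/2\quad\text{and}\quad\lambda_q(\mathcal L'(x_-))\ge s/2\qquad\text{for all }q\le q_* .
$$
By \eqref{e:trunc}, Weyl's inequality and \eqref{e:inertia} with $t=0$, we obtain $x_-<\lambda_q(W)\le x_+$ for all $q\le q_*$, with probability tending to one. Since $s$ is arbitrary, \eqref{e:univ} follows. The last claim in $(i)$ holds because, by Theorem \ref{t:law}, $\gamma_q$ satisfies \eqref{e:law} in place of $\lambda_q(W)$.

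\medskip
We now prove $(ii)$. Here $\Sigma=I$ and $\gamma_1\le C$. Fix $B$ with $B^2>2\sup_n\gamma_1$, and put $y=B\sqrt N$. If some coefficient satisfies $|D_i(k)|>y$, then $\lambda_1(W)\ge W_{ii}>B^2$.

Each $D_i(k)$ is a sum of independent centered terms $z_t$, of total variance one. The events
$$
\Big\{|z_t|>2y,\ \ \max_{s\ne t}|z_s|\le2y,\ \ \Big|\sum_{s\ne t}z_s\Big|\le y\Big\}
$$
are disjoint, and each implies $|D_i(k)|>y$. By Chebyshev's inequality, $\bbP(|D_i(k)|>y)\ge\frac12\sum_t\bbP(|z_t|>2y)$ for large $n$.

The wavelet filter has unit norm and $O(a)$ nonzero terms, each of size $O(a^{-1/2})$. So at least $ca$ of them exceed $ca^{-1/2}$ in modulus. By compact support, at least $cN^2$ of the $D_i(k)$ are independent. Therefore
$$
\bbP(\lambda_1(W)>B^2)\ge1-\exp\big\{-c\,n^{1+\kappa}\,\bbP(|\xi|>CB\sqrt n)\big\}.
$$
If (A4) fails, the right-hand side has a positive upper limit. $\Box$

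\subsection{Proving Proposition \ref{p:lind}}\label{s:lind}

We smooth the eigenvalue counting function and define a substitute for $\lambda_q$ as the level at which the smoothed count equals $q-1/2$. Its derivatives obey bounds that involve no spectral gap. This permits a Lindeberg argument (cf.\ Chatterjee (2006)), in the interpolated form used by Knowles and Yin (2017).

\medskip
\noindent{\sc Proof of Proposition \ref{p:lind}}: \textbf{(a) A smooth eigenvalue.} Let $\zeta$ be the distribution function with density $\zeta'(x)=c_*(x^2+\eta^2)^{-k}$. We have $\int_1^\infty(1+y^2)^{-k}dy\le2^{1-k}\pi/4$ and $\int_\bbR(1+y^2)^{-k}dy\ge2/(e\sqrt k)$. Hence
$$
\zeta(-\eta)=1-\zeta(\eta)\le3\sqrt k\,2^{-k}\le L^{-10}.
$$
Also, $|\zeta''|\le\beta\zeta'$. For a symmetric matrix $S$, define $\Lambda(S)$ by $\tr\zeta(S-\Lambda(S)I)=q-1/2$. The function $\Lambda$ is smooth, by the implicit function theorem. If $\lambda_q(S)>\Lambda(S)+\eta$, the trace would be at least $q-L^{-9}$. If $\lambda_q(S)<\Lambda(S)-\eta$, it would be at most $q-1+L^{-9}$. Thus
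\begin{equation}\label{e:soft}
|\Lambda(S)-\lambda_q(S)|\le\eta .
\end{equation}

\noindent\textbf{(b) Derivatives.} Fix symmetric $S$ and $B\ne0$. Put $\Lambda(y)=\Lambda(S+yB)$, $S_y=S+yB-\Lambda(y)I$, $\widetilde B=B-\Lambda'(y)I$, and
$$
z=\tr\zeta'(S_y),\qquad [A]=z^{-1}\tr(A\zeta'(S_y)).
$$
Let $T_j$ be the $j$-th differential of $\tr\zeta$ at $S_y$. Differentiating the constant $\tr\zeta(S_y)$ three times gives
$$
\Lambda'=[B],\qquad z\Lambda''=T_2(\widetilde B,\widetilde B),\qquad z\Lambda'''=T_3(\widetilde B,\widetilde B,\widetilde B)-3\Lambda''\tr(\widetilde B\zeta''(S_y)).
$$
In particular, $\Lambda$ is $1$-Lipschitz in operator norm, $\|\widetilde B\|\le2\|B\|$, and $[\widetilde B^2]+\Lambda'^2=[B^2]$.

With $\mathcal R=(S_y-\imag\eta I)^{-1}$, we have $\zeta'(S_y)=c_*\mathcal R^k(\mathcal R^*)^k$. Up to sign, $T_2(\widetilde B,\widetilde B)/c_*$ is therefore a sum of $2k$ traces of the form in Lemma \ref{l:trace}, each with $2k+1$ resolvent factors. Likewise, $T_3(\widetilde B,\widetilde B,\widetilde B)/c_*$ is a sum of $2k(2k+1)$ such traces, each with $2k+2$ factors. That lemma and $\|\mathcal R\|\le1/\eta$ give
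\begin{equation}\label{e:der}
|\Lambda''|\le\beta[B^2],\qquad|\Lambda'''|\le8\beta^2\|B\|\,[B^2].
\end{equation}

Next, differentiate $\tr(B^2\zeta'(S_y))$ in $y$. The direction $B$ contributes at most $\beta\|B\|z[B^2]$ in modulus, by Lemma \ref{l:trace} with one exponent equal to zero. The direction $-\Lambda'I$ contributes at most the same amount. Since $|z'|\le2\beta\|B\|z$, we obtain $|(\log[B^2])'|\le4\beta\|B\|$.

Let $\varphi(y)=e^{\pm\beta\Lambda(y)}$, with a fixed sign, and $\Upsilon(y)=[B^2]\varphi(y)$. The preceding bounds show that
\begin{equation}\label{e:self}
|\varphi'''(y)|\le12\beta^3\|B\|\Upsilon(y),\qquad \Upsilon(y)\le e^{5\beta\|B\||y-y'|}\Upsilon(y').
\end{equation}

\noindent\textbf{(c) Interpolation.} Suppose first that the series is finite, and let $g_\alpha$ be the Gaussian coefficients. Let $\mathcal L_t$ have coefficients $y_\alpha$ that equal $\xi_\alpha$ with probability $t$ and $g_\alpha$ otherwise, independently. Let $\varphi_\alpha$ and $\Upsilon_\alpha$ be as in (b), for $S=\mathcal L_t-y_\alpha B_\alpha$ and $B=B_\alpha$. Then
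$$
\frac d{dt}\E e^{\pm\beta\Lambda(\mathcal L_t)}=\sum_\alpha\E\big(\varphi_\alpha(\xi_\alpha)-\varphi_\alpha(g_\alpha)\big).
$$
Expand $\varphi_\alpha$ at zero. The terms up to order two cancel. Note that $T\ge1$, $\beta T\|B_\alpha\|\le1$ and $\E|\xi_\alpha|^3\le T$. By \eqref{e:self}, the $\alpha$-th summand is thus at most $C\beta^3\varrho\,\E\Upsilon_\alpha(0)$ in modulus. By \eqref{e:self}, independence and Jensen's inequality, $\E\Upsilon_\alpha(y_\alpha)\ge e^{-5}\E\Upsilon_\alpha(0)$.

All the quantities $\Upsilon_\alpha(y_\alpha)$ are evaluated at the same matrix $\mathcal L_t$. So their sum is at most $\sigma^2e^{\pm\beta\Lambda(\mathcal L_t)}$, and
$$
\Big|\frac d{dt}\log\E e^{\pm\beta\Lambda(\mathcal L_t)}\Big|\le C\beta^3\varrho\sigma^2\le C .
$$
Put $\mu_q=\E\Lambda(\mathcal L^g)$. As a function of $(g_\alpha)$, $\Lambda(\mathcal L^g)$ is $\sigma_*$-Lipschitz. Hence $\E e^{\pm\beta(\Lambda(\mathcal L^g)-\mu_q)}\le e^{1/2}$, and therefore $\E e^{\pm\beta(\Lambda(\mathcal L)-\mu_q)}\le C$. Both bounds extend to $L^2$-convergent series by Fatou's lemma. Since $e^{-\beta\eta}\le L^{-40}$, Markov's inequality and \eqref{e:soft} finish the proof. $\Box$

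\subsection{Proving Theorem \ref{t:stat}}

We separate the effect of doubling the scale from that of halving the number of coefficients.

\medskip
\noindent{\sc Proof of Theorem \ref{t:stat}}: By Theorem \ref{t:univ}, the top $r$ log-eigenvalues of each of $W(a,N)$, $W(a,2N)$ and $W(2a,N)$ are uniformly close to deterministic Gaussian medians. We may therefore assume Gaussian innovations, and couple the three matrices in any way.

By Lemmas \ref{l:net} and \ref{l:model}, the $q$-th singular value of the $N^{-1/2}$-normalized coefficient matrix of $PX$ is of order $a^{d_q}\ge a^\delta$, with probability tending to one. The corresponding matrix for $P_ZZ$ has bounded norm. By Weyl's inequality for singular values, deleting the noise changes $\log\lambda_q(W)$ by $O_\bbP(a^{-\delta})$, uniformly in $q\le r$. The same argument applies to the map $x\mapsto x^*D(k)\in L^2$, whose squared singular values are the $\lambda_i(\Sigma)$. It gives
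\begin{equation}\label{e:crowd}
\lambda_i(\Sigma)\asymp a^{2d_i}\ \ (i\le r),\qquad\lambda_i(\Sigma)\le C\ \ (i>r),\qquad\max_{q\le r}\rho_q\le C(\varpi_n+a^{-2\delta}).
\end{equation}

For $(i)$, delete the noise and restrict to the range of $P$, so that $P$ is $r\times r$. With $\bd=\diag(d_1,\dots,d_r)$, write $W(a,N)=Pa^{\bd}G_aG_a^*a^{\bd}P^*$, where $\sqrt NG_a$ holds the normalized coefficients of $X$ from Lemma \ref{l:model}. By part $(iii)$ of that lemma, the covariance matrices of $\sqrt NG_a$ and $\sqrt NG_{2a}$ differ by $o(1)$ in operator norm. So do their square roots.

Generate $G_a$ and $G_{2a}$ by applying these square roots to one standard Gaussian vector. By Lemma \ref{l:net}, $\|G_{2a}-G_a\|=o_\bbP(1)$, and $cI\le G_aG_a^*\le CI$ with probability tending to one. Hence $G_{2a}G_{2a}^*$ lies between $(1\pm o_\bbP(1))G_aG_a^*$. Lemma \ref{l:graded}, with $\mathbf b=\bd\log2$, now gives
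$$
\log_2\frac{\lambda_q(W(2a,N))}{\lambda_q(W(a,N))}=2d_q+o_\bbP(1),
$$
uniformly in $q\le r$. This proves $(i)$. It also shows that, uniformly in $q\le r$,
\begin{equation}\label{e:bias}
\widehat h_q-h_q=\frac12\log_2\frac{\lambda_q(W(a,N))}{\lambda_q(W(a,2N))}+o_\bbP(1).
\end{equation}
Part $(ii)$ follows from \eqref{e:bias}, Theorem \ref{t:law} for the original process, \eqref{e:crowd} and Lemma \ref{l:fix}, $(iii)$.

Sufficiency in $(iii)$ follows from $(ii)$, because $\varpi_n\le r/N$. For necessity, delete the noise again and average \eqref{e:bias} over $q$:
$$
\frac1r\sum_{q\le r}(\widehat h_q-h_q)=\frac1{2r}\log_2\frac{\det W(a,N)}{\det W(a,2N)}+o_\bbP(1).
$$
Neither this ratio of determinants nor (A1) changes under an invertible linear map of the data. Choose the map so that $\lambda_i(\Sigma)=2^{-i}$. Then $\rho_q\le C/N$ for all $q$. By Theorem \ref{t:law} and Lemma \ref{l:fix}, $(iii)$, the average error is at most $-c\,r/N+o_\bbP(1)$. Uniform consistency thus forces $r/N\to0$. $\Box$

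\section{Conclusion and open problems}\label{s:concl}

When $r\asymp N$, eigenvalue repulsion changes the scaling exponents read off by regression by a nonvanishing amount. Under the assumptions above, this amount is given by a frequency filter for uncrowded eigenvalues. It does not depend on the innovation law down to a sharp tail threshold, and balancing the scales removes it.

Several questions are not settled here. $(i)$ For crowded eigenvalues, we prove universality and the consistency of $\widetilde h_q$, but \eqref{e:law} locates them only up to a constant factor. $(ii)$ We give no limit distribution for $\widetilde h_q$, which confidence intervals would require. $(iii)$ Ranks $q\sim N$, dimensions $p\gg N$ and nonlinear processes lie outside our assumptions.

\appendix

\section{Assumptions on the wavelet multiresolution analysis}\label{s:MRA}

We use an orthonormal multiresolution analysis satisfying (W1)--(W3) of Abry, Boniece, Didier and Wendt (2021). That is, $\phi$ and $\psi$ have compact support, $\int\phi=1$, $\psi$ has $N_\psi$ vanishing moments, and $|\widehat\psi(y)|\le C(1+|y|)^{-\alpha}$ for some $\alpha>1$. For dyadic $a\ge2$,
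$$
D(a,k)=\sum_t\mathfrak h_a(ak-t)Y(t),\qquad\mathfrak h_a(s)=a^{-1/2}\int\phi(t+s)\psi(t/a)dt .
$$
The filter $\mathfrak h_a$ is supported in $[-Ca,Ca]$, and its shifts by multiples of $a$ are orthonormal. Let $\mathcal H_a(x)=\sum_s\mathfrak h_a(s)e^{-\imag sx}$. By Moulines et al.\ (2007), relations (16) and (78), $\mathcal H_a(x)$ is $(1-e^{-\imag x})^{N_\psi}$ times a trigonometric polynomial, and
\begin{equation}\label{e:MRT}
|\mathcal H_a(x)|\le Ca^{1/2}|ax|^{N_\psi}(1+a|x|)^{-\alpha-N_\psi},\qquad|x|\le\pi .
\end{equation}
Since $\psi$ is uniformly continuous, $a^{1/2}\mathfrak h_a(s)-\psi(-s/a)\to0$ uniformly in $s$. Hence $a^{-1/2}\mathcal H_a(y/a)\to\widehat\psi(-y)$ locally uniformly.

\section{Auxiliary statements}

The first lemma is a standard net argument (see Vershynin (2018), Chapter 4).

\begin{lemma}\label{l:net}
Let $G$ be a centered Gaussian $l\times N$ matrix, $l\le KN$, whose entries have covariance matrix at most $(v^2/N)I$. Then $\|G\|\le Cv$ with probability at least $1-e^{-N}$. If the covariance matrix lies between $(KN)^{-1}I$ and $(K/N)I$, and $l\le(1-\delta)N$, then $GG^*\ge cI$ with probability at least $1-2e^{-N}$.
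\end{lemma}
\begin{proof}
For the first claim, apply the Gaussian tail bound to $x^*Gy$ over $1/4$-nets of the two unit spheres. For the second, a bound on the density gives $\bbP(\|G^*x\|\le t)\le(Ct)^N$ for each unit vector $x$. On $\{\|G\|\le C\}$, it suffices to control a net of mesh $t/(2C)$, which has at most $(C'/t)^l$ points. The union bound is at most $(C''t^\delta)^N\le e^{-N}$ for small $t$.
\end{proof}

The next proof uses a monotone iteration, in the manner of Yates (1995).

\begin{lemma}\label{l:fix}
Let $F(\omega)$ be a continuous Hermitian $q\times q$ matrix function with $K^{-1}I\le F\le KI$, and let $q\le(1-\delta)N$. For positive continuous $m$, put $\Psi(m)=(1+N^{-1}\tr[\av{Fm}^{-1}F])^{-1}$.
\begin{itemize}
\item[$(i)$] $\Psi$ has a unique fixed point $m_N$. It satisfies $\av{m_N}=1-q/N$ and $cq/N\le1/m_N-1\le Cq/N$. It is the unique minimizer of $\log\det\av{Fm}+N\av{m-1-\log m}$.
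\item[$(ii)$] If $|m/\Psi(m)-1|\le\varepsilon<1$ everywhere, then $|m/m_N-1|\le C\varepsilon$ everywhere.
\item[$(iii)$] $e^{-Cq/N}\le m_N/m_{2N}\le e^{-cq/N}$.
\end{itemize}
\end{lemma}
\begin{proof}
The map $\Psi$ is increasing, and $\av{m/\Psi(m)}=\av m+q/N$. The iterates of $\Psi$ started at $1$ decrease, so their means are at least $1-q/N\ge\delta$. The corresponding matrices $\av{Fm}$ thus converge to a limit between $(\delta/K)I$ and $KI$. Hence the iterates converge uniformly to a fixed point $m_N$, with the stated mean and bounds.

For $t>0$, $\Psi(tm_N)=tm_N/(1+(t-1)m_N)$. Under the hypothesis of $(ii)$, let $t=\max m/m_N$. Then $m\le(1+\varepsilon)\Psi(tm_N)$. At a maximum point, this reads $(t-1)m_N\le\varepsilon$. The minimum is treated in the same way. This proves $(ii)$, and uniqueness follows by taking $\varepsilon=0$.

By the Cauchy--Binet formula, $\det\av{Fe^x}$ is a nonnegative mixture of exponentials of linear functionals of $x$. So the objective in $(i)$ is strictly convex in $x=\log m$. Its critical point equation is $m=\Psi(m)$, which completes $(i)$.

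Comparing iterates gives $m_N\le m_{2N}$. The fixed point equations then give $1/m_N-1\ge2(1/m_{2N}-1)$. Together with $(i)$, this yields $(iii)$.
\end{proof}

\begin{lemma}\label{l:model}
Assume (A2), and let $\bd$ be $\diag(d_1,\dots,d_r)$ padded with zeros to size $\nu$. Then $D(k)=Ma^{\bd}\widetilde D(k)$, where $\widetilde D(k)=\sum_s\Phi(s)U(ak-s)$, and the following hold.
\begin{itemize}
\item[$(i)$] $\|\Phi(s)\|\le Ca^{-1/2}(1+|s|/a)^{-2}$.
\item[$(ii)$] The spectral density $S_a$ of $\widetilde D$ satisfies $cI\le S_a\le CI$, and $\|\Sigma^{-1/2}Ma^{\bd}\|\le C$. If $\nu\le KN$, then (A1) holds with a larger constant.
\item[$(iii)$] As $a\to\infty$, $\|S_a(\omega)-S_\infty(\omega)\|\to0$, uniformly in $\omega$ and over all models satisfying (A2), where
$$
S_\infty(\omega)=\sum_{y\in\omega+2\pi\bbZ}|\widehat\psi(y)|^2(\imag y)^{-\bd}f_U(0)\big((\imag y)^{-\bd}\big)^* .
$$
\end{itemize}
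\end{lemma}
\begin{proof}
The matrix $\Phi$ is diagonal, with entries $\Phi_d$ whose transfer functions are $\mathcal H_a(x)(a(1-e^{-\imag x}))^{-d}$. By \eqref{e:MRT} and Fourier inversion, $|\Phi_d(s)|\le Ca^{-1/2}$ for all $d\in[0,N_\psi]$. The filter $\Phi_{N_\psi}$ is supported in $[-Ca,Ca]$. Let $b=N_\psi-d\ge1$. Then $\Phi_d$ is $a^b$ times the convolution of $\Phi_{N_\psi}$ with the coefficients of $\Delta^b$, which are $O((1+|s|)^{-1-b})$ uniformly in $b\in[1,N_\psi]$. For $|s|\ge2Ca$, this gives $|\Phi_d(s)|\le Ca^{-1/2}(|s|/a)^{-1-b}$. Thus $(i)$ holds.

Let $\Gamma_U$ and $\widetilde\Gamma$ be the autocovariances of $U$ and $\widetilde D$. By $(i)$,
$$
\|\widetilde\Gamma(u)\|\le C\sum_v\|\Gamma_U(v)\|(1+|u-v/a|)^{-2}.
$$
So $\sum_u(1+|u|)^{1/2}\|\widetilde\Gamma(u)\|\le C$ by (A2), and $S_a\le CI$. Moreover,
\begin{equation}\label{e:Sa}
S_a(\omega)=\sum_y a^{-1}|\mathcal H_a(y/a)|^2\,z_y^{-\bd}f_U(y/a)(z_y^{-\bd})^*,\qquad z_y=a(1-e^{-\imag y/a}),
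\end{equation}
where $y$ runs over $(\omega+2\pi\bbZ)\cap(-\pi a,\pi a]$. By orthonormality, the scalar weights sum to one. By \eqref{e:MRT}, those with $|y|\le C$ sum to at least $1/2$. Since $|z_y|\le|y|$, we get $S_a\ge cI$. Hence $\Sigma\ge cMa^{2\bd}M^*$, and the rest of $(ii)$ follows.

Finally, the summands in \eqref{e:Sa} have norm at most $C\min\{y^2,|y|^{-2\alpha}\}$. They approach those of $S_\infty$ uniformly on compact subsets of $\bbR\setminus\{0\}$, because $\|f_U(x)-f_U(0)\|\le C|x|^{1/2}$. This proves $(iii)$.
\end{proof}

The following is a variant of a trace inequality of Brailovskaya and van Handel (2024).

\begin{lemma}\label{l:trace}
Let $B$ be Hermitian and $S$ positive definite. Let $j\ge2$, let $O_1,\dots,O_j$ be unitary matrices commuting with $S$, and let $t_1,\dots,t_j\ge0$ have sum $t$. Then
$$
\big|\tr(BO_1S^{t_1}\cdots BO_jS^{t_j})\big|\le\|B\|^{j-2}\tr(B^2S^t).
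$$
\end{lemma}
\begin{proof}
Imaginary powers of $S$ can be absorbed into the $O_i$. By the three-lines theorem, the supremum of the left-hand side over the $O_i$ is therefore log-convex in $(t_1,\dots,t_j)$. So we may assume $t_j=t$. The trace then equals $\tr(S^{t/2}B\,A\,BS^{t/2}O_j)$ with $\|A\|\le\|B\|^{j-2}$, and the Cauchy--Schwarz inequality applies.
\end{proof}

In Section \ref{s:lind}, the lemma is used with $S=(\mathcal R^*\mathcal R)^{1/2}$.

\begin{lemma}\label{l:graded}
Let $P$ and $S>0$ be real $r\times r$ matrices whose norms, and those of their inverses, are at most $C$. Let $\bd=\diag(d_i)$ with $d_1\ge\dots\ge d_r$. Let $\mathbf b$ be diagonal, with $|\mathbf b_{ii}|\le C$ and $|\mathbf b_{ii}-\mathbf b_{qq}|\le C|d_i-d_q|$. Then, for $a\ge2$,
$$
\log\frac{\lambda_q(Pe^{\mathbf b}a^{\bd}Sa^{\bd}e^{\mathbf b}P^*)}{\lambda_q(Pa^{\bd}Sa^{\bd}P^*)}=2\mathbf b_{qq}+O(1/\log a).
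$$
\end{lemma}
\begin{proof}
Let $A(t)=Pe^{t\mathbf b}a^{\bd}Sa^{\bd}e^{t\mathbf b}P^*$, $0\le t\le1$. By the Courant--Fischer principle, $\lambda_q(A(t))\asymp a^{2d_q}$. This function is continuous and piecewise analytic in $t$. Outside finitely many points, its logarithmic derivative is $2x^*\mathbf by$, where $x=P^*u$, $y=P^{-1}u$ and $u$ is a corresponding unit eigenvector. We have $x^*y=1$ and $\|x\|,\|y\|\le C$.

Evaluating $u^*A(t)u$ and $u^*A(t)^{-1}u$ gives $\|a^{\bd-d_qI}x\|\le C$ and $\|a^{d_qI-\bd}y\|\le C$. Use the first bound for the indices with $d_i>d_q$, and the second for the others. This yields
$$
\sum_i|d_i-d_q||x_iy_i|\le C\sup_{s>0}sa^{-s}\le C/\log a .
$$
So the logarithmic derivative is $2\mathbf b_{qq}+O(1/\log a)$. Integrate over $t$.
\end{proof}

\section{Proofs: Section \ref{s:ex}}\label{s:scalar}

\noindent{\sc Proof of Proposition \ref{p:scalar}}: As in the proof of Theorem \ref{t:stat}, delete the noise and take $P$ to be $r\times r$. Then $f=Pa^{\bd}S_aa^{\bd}P^*$. By Lemma \ref{l:model}, $S_a=\diag(v_is_{h_i})+o(1)$, with $v_i\asymp1$ and $s_{h_i}\asymp1$. All estimates below are uniform in $q\le r$.

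Let $\Pi$ be the orthogonal projection onto the image, under $a^{\bd}P^*$, of the span of the $q$ leading eigenvectors of $\Sigma$. By invariance under congruence, $m_q$ solves \eqref{e:filter} with $f_q$ replaced by the compression of $S_a$ to the range of $\Pi$.

For $x=a^{\bd}P^*u$ in that range, $\|x\|^2\asymp u^*\Sigma u\ge ca^{2d_q}\|u\|^2$. Hence $\|a^{-\bd}\Pi\|\le Ca^{-d_q}$, and $\Pi_{ii}\le Ca^{2(d_i-d_q)}$. Consequently,
$$
\|\Pi-E_q\|_F^2=2\sum_{i>q}\Pi_{ii}\le CN\varpi_n=o(N).
$$
Apply the Lipschitz property of \eqref{e:lip}, with $S_a$ and $m_q$ in place of $F$ and $\mu$. It shows that $m_q$ solves the equation in \eqref{e:theta} up to $o(1)$. By Lemma \ref{l:fix}, $(ii)$, $m_q/m_q^\circ\to1$ uniformly.

Put $\mathbf b=\frac12\diag(\log\av{s_{h_i}m_q^\circ})$. Then $\av{fm_q}$ lies between $(1\pm o(1))Pe^{\mathbf b}a^{\bd}\diag(v_i)a^{\bd}e^{\mathbf b}P^*$. The same holds for $\Sigma$, with $\mathbf b$ replaced by $0$. The map $h\mapsto s_h$ is Lipschitz in the supremum norm, as termwise differentiation shows. So Lemma \ref{l:graded} gives $\lambda_q(\av{fm_q})=(1+o(1))\theta_q\lambda_q(\Sigma)$. Theorem \ref{t:univ}, $(i)$, and \eqref{e:crowd} complete the proof. $\Box$

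\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abry, P., Boniece, B.\,C., Didier, G.\ and Wendt, H.\ (2021). On high-dimensional wavelet eigenanalysis. arXiv:2102.05761.
\item Abry, P., Boniece, B.\,C., Didier, G.\ and Wendt, H.\ (2023). Wavelet eigenvalue regression in high dimensions. \emph{Stat.\ Inference Stoch.\ Process.} 26. arXiv:2108.03770.
\item Abry, P.\ and Didier, G.\ (2018). Wavelet eigenvalue regression for $n$-variate operator fractional Brownian motion. \emph{J.\ Multivariate Anal.} 168.
\item Abry, P., Didier, G., Orejola, O.\ and Wendt, H.\ (2024). On the empirical spectral distribution of large wavelet random matrices based on mixed-Gaussian fractional measurements in moderately high dimensions. arXiv:2401.02815.
\item Abry, P., Didier, G., Orejola, O.\ and Wendt, H.\ (2025). A spectral clustering-type algorithm for the consistent estimation of the Hurst distribution in moderately high dimensions. arXiv:2501.18115.
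\item Barzilai, D.\ and Shamir, O.\ (2024). Simple relative deviation bounds for covariance and Gram matrices. arXiv:2410.05754.
\item Brailovskaya, T.\ and van Handel, R.\ (2024). Universality and sharp matrix concentration inequalities. \emph{Geom.\ Funct.\ Anal.} 34.
\item Chatterjee, S.\ (2006). A generalization of the Lindeberg principle. \emph{Ann.\ Probab.} 34.
\item Hachem, W., Loubaton, P.\ and Najim, J.\ (2007). Deterministic equivalents for certain functionals of large random matrices. \emph{Ann.\ Appl.\ Probab.} 17.
\item Knowles, A.\ and Yin, J.\ (2017). Anisotropic local laws for random matrices. \emph{Probab.\ Theory Related Fields} 169.
\item Lucas, C.-G., Didier, G., Wendt, H.\ and Abry, P.\ (2023). Multivariate selfsimilarity: multiscale eigen-structures for selfsimilarity parameter estimation. arXiv:2311.03247.
\item Moulines, E., Roueff, F.\ and Taqqu, M.\,S.\ (2007). On the spectral density of the wavelet coefficients of long-memory time series with application to the log-regression estimation of the memory parameter. \emph{J.\ Time Series Anal.} 28.
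\item Rashidi Far, R., Oraby, T., Bryc, W.\ and Speicher, R.\ (2006). Spectra of large block matrices. arXiv:cs/0610045.
\item Silverstein, J.\,W.\ (1989). On the weak limit of the largest eigenvalue of a large dimensional sample covariance matrix. \emph{J.\ Multivariate Anal.} 30.
\item Tropp, J.\,A.\ (2026). Universality laws for random matrices via exchangeable counterparts. arXiv:2603.05803.
\item Vershynin, R.\ (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Wagner, S., Couillet, R., Debbah, M.\ and Slock, D.\,T.\,M.\ (2012). Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback. \emph{IEEE Trans.\ Inform.\ Theory} 58.
\item Yates, R.\,D.\ (1995). A framework for uplink power control in cellular radio systems. \emph{IEEE J.\ Sel.\ Areas Commun.} 13.
\end{list}

\end{document}
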